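# A Universality Theorem for Rotation-Equivariant Networks with Band-Limited Point-wise Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-affine point-wise activation cannot commute with a non-trivial finite-dimensional representation of the rotation group. Practical networks avoid this obstruction by applying the activation to a function on the sphere and then discarding all harmonics above a fixed degree $L$. Existing universality theorems allow hidden degrees beyond that of the input, so they do not say what this truncation costs. We prove that it costs nothing, with one exception. For every $L$ and every continuous non-affine activation, networks that never exceed the bandwidth of their input approximate all continuous $\mathrm O(3)$-invariant functions. They also approximate all continuous equivariant maps, unless $L=3$ and there are several input channels. In that case we describe exactly what is lost. For non-polynomial activations, $\log_2\log_2L+O(1)$ layers suffice. It follows that truncated Clebsch–Gordan networks and band-limited networks on $\mathrm{SO}(3)$ are universal at every bandwidth. The proofs rest on a classification of the graded spaces of spherical harmonics that are closed under truncated multiplication.

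## 1 Introduction

Rotation-equivariant networks are widely used for molecules, shapes and planetary data. Their linear layers are fully described by representation theory, but their activations are harder to design. Pacini et al. (2024), extending Wood and Shawe-Taylor (1996), classified the finite-dimensional representations that commute with a point-wise activation. For a connected compact group such as $\mathrm{SO}(3)$ and a non-affine activation, only trivial representations remain.

Their analysis leaves out the standard way around this obstruction. A feature vector is read as the coefficient list of a function of degree at most $L$ on the sphere or on $\mathrm{SO}(3)$. The activation acts on the values of this function, and the result is projected back to degree $L$ (Cohen et al., 2018; Esteves et al., 2018; Liao et al., 2024). Tensor product activations are truncated in the same way (Kondor et al., 2018; Luo et al., 2024).

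The projection discards information at every layer, and the cost of a layer grows quickly with $L$. It therefore matters how far the hidden bandwidth must exceed the input bandwidth before the network can represent everything that symmetry permits.

We show that it need not exceed it at all. The key observation is that the square of a non-zero harmonic of degree $\ell\ge1$ always has a non-zero component of positive degree below $\sqrt{8\ell}$. Repeated squaring thus produces an axis or a Platonic solid from any non-constant signal. Relative to this reference object, the rest of the signal can be decoded without leaving the band.

Our results hold uniformly on compact sets, including symmetric and otherwise degenerate inputs. They have three limitations. We work in three dimensions, we do not bound the number of channels, and we take the projection to be exact. A finite grid computes the projection exactly for polynomial activations, and approximately for the others.

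Our contributions are: (i) a characterization of the graded feature spaces closed under truncated multiplication, and of the maps between them; (ii) an exact description of what band-limited spherical networks approximate, with a doubly logarithmic depth bound; and (iii) universality of truncated Clebsch–Gordan networks at the input bandwidth.

Section 2 reviews earlier work and Section 3 defines the models. Section 4 states the main theorems. Sections 5 and 6 discuss their consequences, and Section 7 lists open questions. The main proofs are in the Appendix.

## 2 Related Work

Yarotsky (2022) builds universal equivariant models from generating sets of polynomial invariants and covariants. Dym and Maron (2021) prove universality of tensor field networks when the hidden degrees may grow. Pacini et al. (2025) relate universality to separation for deep networks over finite groups. Cen et al. (2024) show that low-degree features degenerate on symmetric inputs, and Xie et al. (2025) compare the expressivity of different tensor product operations. None of these works establishes universality with the hidden bandwidth fixed at that of the input.

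Low-degree invariants such as the bispectrum recover orbits under genericity or non-singularity assumptions (Kakarala, 2012; Edidin and Satriano, 2024; see also Mathe et al., 2026). Uniform approximation requires separating all orbits.

The closest mathematical precedent is the correspondence of Mendes and Radeschi (2020) between algebras closed under the Laplacian and equidistant decompositions of spheres. Their algebras use the full product of functions. The truncated product is not associative, and we need different arguments.

Harmonics whose squares have no low-degree components are examples of the anticoherent states of Zimba (2006). Our bound for them combines Majorana's description of a state by its zeros with the classical Gauss quadrature argument. It has the same form as the bound of Delsarte et al. (1977) for spherical designs. The degree-four case of Lemma 1 is known in elasticity (Olive et al., 2022), and we include a short proof. Our use of the Stone–Weierstrass theorem is standard (Azizian and Lelarge, 2021).

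## 3 Preliminaries

### 3.1 Spherical Harmonics and Fixed Spaces

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$ on $S^2$, with the inner product of the uniform probability measure. Let $\Pi_\ell$ be the orthogonal projection onto $H_\ell$. Fix a *bandwidth* $L\ge0$ and put
$$\mathcal P=H_0\oplus\dots\oplus H_L,\qquad \Pi=\Pi_0+\dots+\Pi_L,\qquad f*h=\Pi(fh).$$
The group $\mathrm O(3)$ acts by $(gf)(p)=f(g^{-1}p)$. We write $\mathcal P^\Gamma$ for the space fixed by a subgroup $\Gamma$. Coordinates are $(x,y,z)$, and $\zeta=x+iy$.

A *signal* with $c$ channels is an element $s\in\mathcal P^c$, and $\Gamma_s$ is its stabilizer. Every equivariant map $\Psi:\mathcal P^c\to\mathcal P$ satisfies $\Psi(s)\in\mathcal P^{\Gamma_s}$.

The full symmetry groups of the tetrahedron, cube and icosahedron have their first non-constant invariant harmonics in degrees $3$, $4$ and $6$. Each of these harmonics is unique up to scale. We call their rotated non-zero multiples *polyhedral*.

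### 3.2 Band-Limited Networks

A continuous $\sigma:\mathbb R\to\mathbb R$ induces the equivariant map $\sigma_L(f)=\Pi(\sigma\circ f)$, which we apply to each channel. A *network of bandwidth $L$ and depth $t$* is a composition
$$\Phi=\phi_t\circ\sigma_L\circ\phi_{t-1}\circ\dots\circ\sigma_L\circ\phi_0,$$
where the $\phi_i$ are affine equivariant maps between powers of $\mathcal P$. By Schur's lemma, such a map mixes channels with one matrix for each degree and adds constants. The number of hidden channels is arbitrary.

A map is *approximable* if it is a limit of these networks, uniformly on compact sets. Networks of smaller hidden bandwidth cannot be universal, since their first layer annihilates $H_L$.

## 4 Main Result

The features that networks can compute from a given signal lead to the following notion.

**Definition 1.** A *subalgebra* is a subspace $A=A_0\oplus\dots\oplus A_L$, with $A_\ell\subseteq H_\ell$, that contains $1$ and is closed under $*$. An *embedding* is a degree-preserving linear map $\iota:A\to\mathcal P$ with $\iota(1)=1$ and $\iota(f*h)=\iota(f)*\iota(h)$. We write $A(s)$ for the smallest subalgebra containing the channels of $s$.

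Embeddings are isometries, because $\langle f,h\rangle=\Pi_0(f*h)$. The next lemma shows that a subalgebra cannot have all its non-constant elements in high degrees. Its proof is in Appendix A.2.

**Lemma 1 (Descent).** *Let $0\ne f\in H_\ell$ with $\ell\ge1$, and let $j$ be the least positive integer with $\Pi_j(f^2)\neq0$. Then*
$$j(j+2)\le8\ell .$$
*If $j\ge\ell\ge3$, then $f$ is polyhedral.*

Every fixed space $\mathcal P^\Gamma$ is a subalgebra. There is one further example.

**Example 1.** Let $L=3$, $w=z\zeta^2$ and $\mathcal E=\operatorname{span}(1,\operatorname{Re}w,\operatorname{Im}w)$. Then $\Pi$ sends every continuous real function of $w$ into $\mathcal E$.

It suffices to check the monomials $w^k\bar w^{k'}$ with $k\ge k'$. If $k-k'\ge2$, the frequency about the $z$-axis exceeds $3$ and the projection vanishes. If $k-k'=1$, the monomial has frequency $2$ and is odd in $z$, so its projection is a multiple of $w$. If $k=k'$, the monomial is $z^{2k}(1-z^2)^{2k}$. With this weight, $z^2$ has the distribution $\mathrm{Beta}(k+\frac12,2k+1)$, whose mean is $1/3$. The monomial is therefore orthogonal to $3z^2-1$, and its projection is constant.

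We can now state the characterization, which is proved in Appendices A.3 and A.4.

**Theorem 1.** *For every bandwidth $L$:*

1. *Every subalgebra is $\mathcal P^\Gamma$ for a closed subgroup $\Gamma\le\mathrm O(3)$, except for the rotated copies of $\mathcal E$ when $L=3$.*
2. *Every embedding is the restriction of an element of $\mathrm O(3)$.*

The first part says that truncated products generate every feature allowed by the symmetry of the input. The second says that they lose no information about its orbit. Together they determine the expressive power of band-limited networks, as we prove in Appendix A.5.

**Theorem 2.** *Let $\sigma$ be continuous and non-affine, and let $c,c'\ge1$.*

1. *Every continuous $\mathrm O(3)$-invariant function on $\mathcal P^c$ is approximable.*
2. *All continuous $\mathrm O(3)$-equivariant maps $\mathcal P^c\to\mathcal P^{c'}$ are approximable if and only if $L\ne3$ or $c=1$. For $L=3$, such a map is approximable exactly when it sends $\mathcal E^c$ into $\mathcal E^{c'}$.*
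3. *If $\sigma$ is not a polynomial, networks of depth at most $\log_2\log_2(L+2)+C$ suffice, where $C$ is an absolute constant.*

## 5 Implications for Other Activations

### 5.1 Chirality and Tensor Products

The networks above commute with reflections, so they cannot detect chirality. Two common constructions can.

A *truncated Clebsch–Gordan network* alternates affine $\mathrm{SO}(3)$-equivariant maps with the equivariant bilinear products $H_\ell\times H_{\ell'}\to H_j$, for $\ell,\ell',j\le L$.

A *band-limited network on $\mathrm{SO}(3)$* is defined as in Section 3.2, with $\mathcal P$ replaced by the span of the functions $g\mapsto\langle f,gv\rangle$ on $\mathrm{SO}(3)$, where $f,v\in H_\ell$ and $\ell\le L$. The group acts by left translation.

**Corollary 1.** *Let $U$ and $V$ be finite-dimensional real representations of $\mathrm{SO}(3)$ whose irreducible summands have degree at most $L$. Truncated Clebsch–Gordan networks approximate every continuous equivariant map $U\to V$. So do band-limited networks on $\mathrm{SO}(3)$ with any continuous non-affine activation. This holds for every $L$, including $L=3$.*

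*Proof.* Both spaces are summands of powers of $\mathcal P$, so we may take $U=\mathcal P^c$ and $V=\mathcal P$. Let $B$ be a Clebsch–Gordan product, and write $B^*v=\sum_k v_k\otimes v_k'$. Then
$$\langle B(f,h),gv\rangle=\sum_k\langle f,gv_k\rangle\langle h,gv'_k\rangle .$$
Thus $B$ is a sum of point-wise products on $\mathrm{SO}(3)$. One layer approximates such products (Appendix A.5), so the first claim implies the second.

Define $\{f,h\}(p)=\det(p,\nabla f,\nabla h)$ and $[f,h]=\Pi\{f,h\}$. For $g\in\mathrm O(3)$ we have $[gf,gh]=\det(g)\,g[f,h]$. Let $\mathcal R$ be the space of maps generated from the affine equivariant ones by $*$, this bracket and the $\Pi_\ell$. Its elements are Clebsch–Gordan networks.

For a signal $s$, the space $A=\{F(s):F\in\mathcal R\}$ is a subalgebra closed under the bracket. It is not a copy of $\mathcal E$, because $[\operatorname{Re}w,\operatorname{Im}w]$ has a non-zero component along $z$. Suppose that the invariants $\langle F,F'\rangle$, for $F,F'\in\mathcal R$, agree at $s$ and $s'$. Then $F(s)\mapsto F(s')$ is a bracket-preserving embedding. By Theorem 1, it is induced by some $g\in\mathrm O(3)$, and $A=\mathcal P^\Gamma$.

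If the bracket is not identically zero on $A$, its transformation rule forces $\det g=1$ and $\Gamma\le\mathrm{SO}(3)$. Otherwise, Lemma 8 lets us choose $g$ and $\Gamma$ with these properties. Hence the invariants separate $\mathrm{SO}(3)$-orbits, and $A$ contains every vector fixed by the $\mathrm{SO}(3)$-stabilizer of $s$. Lemma 6 completes the proof. ∎

### 5.2 Finite Grids

Polynomial activations can be evaluated exactly by quadrature, as Franzen and Wand (2021) observe for planar rotations.

**Corollary 2.** *Let $L\ge1$ and $L\ne3$. Every continuous $\mathrm O(3)$-equivariant map $\mathcal P^c\to\mathcal P^{c'}$ is a limit of exactly equivariant multilayer perceptrons with the point-wise activation $t^2$ and $O(L^2)$ neurons per channel.*

*Proof.* The coefficients of $f*f$ are integrals of polynomials of degree at most $3L$. A product quadrature rule with $O(L^2)$ nodes computes them exactly. So $\sigma_L$ factors into evaluation at the nodes, coordinate-wise squaring and a linear map. Apply Theorem 2. ∎

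This is consistent with Pacini et al. (2024), since we do not ask for a representation on the space of neurons that commutes with the activation.

## 6 Practical Use Cases

**Spherical networks.** Layers with one matrix per degree are the isotropic convolutions of Esteves et al. (2018) and Bonev et al. (2023). For scalar fields and $\mathrm O(3)$-equivariant targets, Theorem 2 shows that universality needs neither anisotropic filters nor extra hidden frequencies when $L\neq3$.

**Atomistic models.** Many such models process the aggregated features of an atom with truncated tensor products or activations on the sphere. Corollary 1 shows that a sufficiently large Clebsch–Gordan block approximates any continuous equivariant function of these features. Information lost earlier, during aggregation, is a separate matter.

**Bandwidth three.** Activations on the sphere cannot produce $z^2$ from the channels $xyz$ and $z(x^2-y^2)$, although these channels determine the $z$-axis. By Example 1, replacing $\sigma$ with a point-wise function of several channels does not help. Raising the bandwidth to four removes the obstruction.

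## 7 Conclusions and Future Directions

Truncation at the input bandwidth preserves universality, apart from one explicitly described exception. We do not know whether constant depth suffices for non-polynomial activations, or how many channels are needed to separate orbits stably. It would also be interesting to classify the truncated subalgebras of other compact groups and homogeneous spaces.

## A Appendix

### A.1 Harmonics and Reflection Groups

We identify $H_\ell$ with the homogeneous harmonic polynomials of degree $\ell$. Write $r^2=x^2+y^2+z^2$, and let $P_\ell$ be the Legendre polynomial. We use the following classical facts.

**(H1)** The ring $\mathbb R[x,y,z]/(r^2)$ is a domain, and its part of degree $\ell$ is $H_\ell$. The product of $f\in H_j$ and $h\in H_k$ in this ring is $\Pi_{j+k}(fh)$.

**(H2)** Under $\mathrm{SO}(3)$ we have $\operatorname{End}(H_\ell)\cong H_0\oplus\dots\oplus H_{2\ell}$, and the even summands form $\operatorname{Sym}^2H_\ell$. Multiplication $\operatorname{Sym}^2H_\ell\to L^2(S^2)$ is injective, since $P_\ell^2$ has a positive coefficient on each of $P_0,P_2,\dots,P_{2\ell}$.

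**(H3)** About the $z$-axis, $f\in H_\ell$ expands as $\sum_{|m|\le\ell}c_mY_m$ in the standard orthonormal basis, with $c_{-m}=(-1)^m\bar c_m$. We call $m$ the *weight*. The angular momentum operators satisfy $J_zY_m=mY_m$ and $J_+Y_m=\sqrt{\ell(\ell+1)-m(m+1)}\,Y_{m+1}$. On the sphere, $Y_m=q(z)\zeta^m$ for $m\ge0$, where $q$ is real, has degree $\ell-m$ and has the parity of $\ell-m$. We call $\operatorname{Re}(c\zeta^\ell)$ a *planar harmonic* about the axis.

**(H4)** The complex vectors with $\xi\cdot\xi=0$ form a projective conic. Its points are the classes of $e\pm ie'$, with $e,e'$ orthonormal, and there are two for each axis $e\times e'$. The coefficients $c_{\pm\ell}$ about an axis vanish exactly when $f$ vanishes at these two points. The polynomials $(\xi\cdot p)^\ell$ attached to at most $2\ell+1$ distinct points of the conic are linearly independent.

For $d=3,4,6$, let $W$ be the tetrahedral, octahedral or icosahedral reflection group. A *semi-invariant* is a function on which $W$ acts by a character $\chi:W\to\{\pm1\}$.

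**(W)** (Chevalley, 1955; Stanley, 1977.) The invariant ring is $\mathbb R[r^2,a,b]$, with $a$ and $b$ harmonic of degrees $d$ and $2d-2$. The polynomial semi-invariants of character $\chi$ form $e_\chi\mathbb R[r^2,a,b]$, where $e_\chi$ is harmonic. The polynomial $e_{\det}$ is the Jacobian of $(r^2,a,b)$ and has degree $3d-3$. For $d=3,6$, the only characters are $1$ and $\det$. For $d=4$ there are two more, with generators
$$xyz\qquad\text{and}\qquad e_6=(x^2-y^2)(y^2-z^2)(z^2-x^2),$$
and $e_{\det}$ is proportional to $xyz\,e_6$. For $d=3$ we take $a=xyz$.

### A.2 Proof of the Descent Lemma

The integer $j$ exists by (H1), and $j\le2\ell$. It is even because $f^2$ is an even function. Write $j=2k$ and normalize $\|f\|=1$.

By (H2), $f\otimes f$ has no components of degrees $1,\dots,j-1$. A polynomial $T$ of degree less than $j$ in the angular momentum operators has only components of degree less than $j$. Hence
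$$\langle f,Tf\rangle=\frac{\operatorname{tr}T}{2\ell+1}.\tag{1}$$
About any axis, the distribution $\omega_m=|c_m|^2$ therefore has the same moments up to order $2k-1$ as the uniform distribution on $\{-\ell,\dots,\ell\}$. The polynomial $f$ has a zero on the conic, so by (H4) we can choose the axis with $\omega_{\pm\ell}=0$.

Let $Q$ be the orthogonal polynomial of degree $k$ for the uniform distribution. Let $m_*$ be its largest zero, and put $R(m)=Q(m)/(m-m_*)$. The polynomial $(m_*-m)R^2=-QR$ has mean zero, while $R^2$ has positive mean. Both statements hold for $\omega$ as well. So $\omega$ is not supported strictly below $m_*$, which gives $m_*\le\ell-1$. If $m_*=\ell-1$, then $\omega$ is supported on the zeros of $Q$.

Up to scale, $Q(\ell-t)$ is the Hahn polynomial ${}_3F_2(-k,k+1,-t;1,-2\ell;1)$ (Koekoek et al., 2010, §9.5). Consequently
$$0\le\frac{Q(\ell-1)}{Q(\ell)}=1-\frac{k(k+1)}{2\ell},$$
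which is the stated inequality.

If $j\ge\ell\ge3$, the inequality leaves only $(\ell,j)=(3,4),(4,4),(6,6)$. We show that in each case $f$ is unique up to rotation and scale. The polyhedral harmonic $a$ satisfies the hypothesis, because $W$ has no invariant harmonics in lower positive degrees. Uniqueness therefore finishes the proof.

For $\ell=3$ and $\ell=6$, equality holds. The weights lie in $\{\pm2\}$ and $\{0,\pm5\}$ respectively. Their masses are fixed by the second moment $\ell(\ell+1)/3$. A change of sign and a rotation about the axis fix the phases.

For $\ell=4$, the second moment is $20/3>4$, so $c_3\ne0$. Rotate and rescale so that $c_3=1$. Applying (1) to the traceless operators $3J_z^2-20$, $J_+(2J_z+1)$ and $J_+^2$ gives
$$
\begin{aligned}
8|c_2|^2+17|c_1|^2+10c_0^2&=7,\\
5\sqrt{14}\,c_2+9\sqrt2\,\bar c_2c_1+2\sqrt5\,c_0\bar c_1&=0,\\
3\sqrt7\,c_1+3\sqrt{10}\,c_0\bar c_2-5\bar c_1^{\,2}&=0 .
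\end{aligned}
$$
The first equation gives $|c_0|\le1$ and $|c_1|\le2/3$. The second then gives $|c_2|\le0.45|c_1|$, and the third gives $7.9|c_1|\le7.7|c_1|$. Thus $c_1=c_2=0$ and $c_0^2=7/10$. The two signs of $c_0$ are exchanged by negating $f$ and rotating through $\pi/3$. ∎

We record three consequences for the polyhedral harmonic $a$.

**(P1)** For $d=4,6$, the invariant $\Pi_d(a^2)$ is a non-zero multiple of $a$, since $j=d$.

**(P2)** Call *principal* the three coordinate axes if $d=3$, the four threefold axes if $d=4$, and the six fivefold axes if $d=6$. About each of them,
$$a=(\text{a harmonic of weight }0)+z\operatorname{Re}(\gamma\zeta^{d-1}),\qquad\gamma\ne0 .$$
This is immediate for $d=3$. For $d=4,6$, the weights are multiples of $d-1$ and their second moment is positive.

**(P3)** The invariant $\Pi_{2d-2}(a^2)$ is a non-zero multiple of $b$. Indeed, in the coordinates of (P2), $\nabla a(1,i,0)$ is a non-zero multiple of $(0,0,1)$. So $\Delta(a^2)=2\nabla a\cdot\nabla a$ is not divisible by $r^2$.

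### A.3 Subalgebras with an Axis

**Lemma 2.** *Theorem 1 holds for subalgebras with $A_1\oplus A_2\ne0$.*

*Proof.* If $L=1$, then $A$ is the fixed space of the orthogonal maps fixing $A_1$, and every isometry defined on $A_1$ extends to $H_1$. Assume $L\ge2$.

*Finding an axis.* We claim that $A$ contains $u=P_2(z)$ in suitable coordinates. If $A_1\neq0$, square a linear form. Otherwise, regard a non-zero element of $A_2$ as a traceless symmetric matrix $M$. By (H2), the degree-two part of its square is a non-zero multiple of the traceless part of $M^2$. Some combination of $I$, $M$ and $M^2$ is a rank-one projection, which proves the claim.

We have $\Pi_2(u^2)=\frac27u$, and $\iota(u)$ satisfies the same equation. Its matrix therefore has a repeated eigenvalue, so $\iota(u)$ is a non-zero multiple of a rotated copy of $u$. The equation forces this multiple to be $1$. After composing $\iota$ with a rotation, $\iota(u)=u$.

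*Separating weights.* The operator $f\mapsto\Pi_\ell(uf)$ multiplies the weight $m$ in $H_\ell$ by
$$\frac{\ell(\ell+1)-3m^2}{(2\ell-1)(2\ell+3)} .$$
These numbers are distinct for $0\le m\le\ell$. By (H1), the operator $f\mapsto\Pi_{\ell+2}(uf)$ sends $Y_m$ to a non-zero real multiple of the vector $Y_m$ of degree $\ell+2$. Its adjoint is also a truncated multiplication by $u$. Within the band, all these operators preserve $A$ and commute with $\iota$.

Call $(m,\varepsilon)$ a *label* if $m\ge0$, $\varepsilon\in\{0,1\}$ and $m+\varepsilon\le L$. Second entries are added modulo $2$. The operators above show that there are real subspaces $E_{m,\varepsilon}\subseteq\mathbb C$, contained in $\mathbb R$ when $m=0$, such that $A$ is spanned by the functions
$$q(z)\operatorname{Re}(c\zeta^m),\qquad c\in E_{m,\varepsilon},\quad \deg q\le L-m,\quad q\text{ of parity }\varepsilon .$$
Moreover, $\iota$ acts only on $c$, through one isometry $E_{m,\varepsilon}\to\mathbb C$ for each label.

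Take $c\in E_{m,\varepsilon}$ and $c'\in E_{m',\varepsilon'}$ with $m\ge m'$. Then
$$2\operatorname{Re}(c\zeta^m)\operatorname{Re}(c'\zeta^{m'})=\operatorname{Re}(cc'\zeta^{m+m'})+(1-z^2)^{m'}\operatorname{Re}(c\bar c'\zeta^{m-m'}).$$
Multiply by $z^\varepsilon z^{\varepsilon'}$, and let $\eta\in\{0,1\}$ be the parity of this factor. Truncation changes only the polynomial in $z$ in each term. That polynomial has positive inner product with $z^\eta$, so it survives whenever the corresponding pair is a label. For pairs that are labels, we obtain
$$cc'\in E_{m+m',\eta},\qquad c\bar c'\in E_{m-m',\eta}\ \ (m>m'),\qquad \operatorname{Re}(c\bar c')\in E_{0,\eta}\ \ (m=m').\tag{2}$$
The embedding respects these three operations.

*Classification.* If $z\in A$, compose $\iota$ with $z\mapsto-z$ if necessary, so that $\iota(z)=z$. If all spaces with $m>0$ vanish, then $A$ consists of the polynomials in $z$ that lie in $\mathcal P$, or of the even ones. Both are fixed spaces, and $\iota$ is the identity.

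Otherwise, choose a label $(n,\varepsilon_0)$ with $n>0$ minimal and $E=E_{n,\varepsilon_0}\ne0$. Rotate the domain and the target about the axis so that $1\in E$ and $\iota$ fixes this coefficient. Then $E$ is $\mathbb R$ or $\mathbb C$, and $\iota$ acts on it as the identity or as conjugation. Put $E'=E_{n,\varepsilon_0+1}$, with $E'=0$ if this pair is not a label.

If $(m,\varepsilon)$ is a label with $m>n$, so is $(m-n,\varepsilon+\varepsilon_0)$. By (2) with $c'=1$, these two labels carry the same space and the same isometry. Hence only multiples of $n$ occur, and everything is determined by the labels with $m\in\{0,n\}$. There are three cases.

- **$z\in A$.** Multiplication by $z$ identifies the data at $(n,0)$ and $(n,1)$ when both are labels. Then $A$ is the fixed space of the rotation through $2\pi/n$, together with $y\mapsto-y$ if $E=\mathbb R$.
- **$z\notin A$ and $E'=0$.** Then $A$ is the fixed space of the maps $(\zeta,z)\mapsto(e^{i\theta}\zeta,\pm z)$ that preserve $z^{\varepsilon_0}\zeta^n$, together with $y\mapsto-y$ if $E=\mathbb R$.
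- **$z\notin A$ and $E'\ne0$.** By the last rule in (2), $E$ and $E'$ are orthogonal, and so are their images. Thus $E=\mathbb R$, $E'=i\mathbb R$, and $\iota$ sends $i$ to $\pm i$. Then $A$ is the fixed space of the rotation through $2\pi/n$ and a half-turn $(\zeta,z)\mapsto(e^{i\theta}\bar\zeta,-z)$ with $e^{in\theta}=(-1)^{\varepsilon_0}$.

In every case, $\iota$ is the identity or is induced by $y\mapsto-y$. ∎

### A.4 Polyhedral Subalgebras and Proof of the Characterization Theorem

**Lemma 3.** *Let $V\subseteq H_d$ be a subspace whose non-zero elements are all polyhedral. Then $\dim V\le1$, or $d=3$ and $V$ is a rotated copy of $\mathcal E\cap H_3$.*

*Proof.* Let $a,f\in V$ be orthonormal. The polyhedral harmonics of norm one form the orbits of $a$ and $-a$, which are compact submanifolds. The circle through $a$ and $f$ therefore lies in the orbit of $a$. So $f$ is the derivative of $a$ under rotation about some axis.

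If $a$ has weight distribution $\omega_m$ about this axis, that of $f$ is proportional to $m^2\omega_m$. By (1), both have second moment $d(d+1)/3$. Hence $m^2$ has variance zero under $\omega$, and $d(d+1)/3$ is a square. This forces $d=3$ and $m=\pm2$, so $a$ and $f$ span a copy of $\mathcal E\cap H_3$.

By (H4), only finitely many axes can occur for a given $a$. Thus $V\cap a^\perp$ is a finite union of lines, and $\dim V=2$. ∎

Fix $W$ and $a$ as in (W), and define the $W$-invariant space
$$K_\ell=\{f\in H_\ell:\ \Pi_j(af)=0\text{ for all }j<\ell\}.$$

**Lemma 4.** *Let $\ell>d$ and $(d,\ell)\neq(3,4)$. If $f\in K_\ell$ and $\Pi_2(f^2)=0$, then $f$ is a semi-invariant of $W$, possibly zero.*

*Proof.* Let $D_kf=\langle\nabla^ka,\nabla^kf\rangle$ be the full contraction of the $k$-th derivatives. Since both factors are harmonic, $2^kD_kf=\Delta^k(af)$. Expanding $af$ in terms of the spaces $r^{2i}H_{\ell+d-2i}$ shows that
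$$D_kf=0\qquad\text{for }f\in K_\ell\text{ and }k>d/2 .$$

Put $n=\ell-d+1\ge2$, and let $F$ be a planar harmonic of degree $\ell$ about a principal axis. In the coordinates of (P2), we have
$$D_k\zeta^\ell=\frac{\ell!}{(\ell-k)!}\,\zeta^{\ell-k}\,(2\partial_{\bar\zeta})^ka .$$
The weight-zero part of $a$ contributes nothing when $k>d/2$. Hence $D_dF=0$ and $D_{d-1}F=zg$, where $F\mapsto g$ is a bijection onto the planar harmonics of degree $n$. For $d=6$ we also get $D_4F=(r^2-z^2)zg/(2n+2)$.

The map $D_d:H_\ell\to H_{\ell-d}$ is, up to scale, adjoint to multiplication by $a$ in the ring of (H1). It is therefore surjective, and its kernel has dimension $2d$. By (H4), this kernel is the direct sum of the spaces of planar harmonics about the $d$ principal axes.

Choose vectors $v_1,\dots,v_d$ of equal length along these axes, and put $z_i=v_i\cdot p$. Every $f\in K_\ell$ is uniquely a sum $\sum_iF_i$ of planar harmonics. Write $w_i=D_{d-1}F_i=z_ig_i$. The map $f\mapsto(w_i)$ is injective and $W$-equivariant, and
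$$\sum_iw_i=0,\qquad\text{and for }d=6\text{ also}\qquad\sum_iz_i^2w_i=0 .\tag{3}$$

*The tetrahedron.* Here $n\ge3$, and (3) reads $xg_1(y,z)+yg_2(z,x)+zg_3(x,y)=0$. Setting one variable to zero shows that each $g_i$ vanishes on both coordinate axes of its plane. If $f\ne0$, then $n$ is even and $g_3=c_3\operatorname{Im}(x+iy)^n$, and cyclically. For $n\ge6$, the monomial $x^3y^{n-3}z$ and its cyclic images cannot cancel, so $f=0$. For $n=4$, the identity forces $c_1=c_2=c_3$. Then $\dim K_\ell\le1$, so $f$ is a semi-invariant.

*The cube and the icosahedron.* Let $\tau=(1+\sqrt5)/2$, and choose coordinates with
$$
\begin{aligned}
d=4:&\quad v_{1,2}=(0,\pm\sqrt2,1),\quad v_{3,4}=(\pm\sqrt2,0,1);\\
d=6:&\quad v_{1,2}=(0,\pm1,\tau),\quad v_{3,4}=(\pm\tau,0,1),\quad v_{5,6}=(\pm1,\tau,0).
\end{aligned}
$$
The reflection $R$ in the plane $x=0$ belongs to $W$. On this plane, each of $g_1,g_2$ is a multiple of the $n$-th power of the linear form vanishing at its axis.

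For $d=4$, evaluate (3) at $(0,1,t/\sqrt2)$. For $d=6$, evaluate $\sum_i(z_i^2-z_5^2)w_i=0$ at $(0,1,\tau t)$ and divide by $z_3^2-z_5^2$. In both cases we obtain
$$\mu_1Q(t)+\mu_2Q(-t)+t\operatorname{Re}\big(c\,(1+i\sqrt\rho\,t)^n\big)=0,\tag{4}$$
where $\mu_i=w_i(0,1,0)$, the last term is $w_3+w_4$, and
$$
\begin{aligned}
d=4:&\quad Q(t)=(1+t/2)(1-t)^n,&&\rho=1/3;\\
d=6:&\quad Q(t)=(1+\tau^2t)(1-\tau^3t)(1-t)^{n-1},&&\rho=\tau^4/(1+\tau^2).
\end{aligned}
$$
Setting $t=0$ gives $\mu_2=-\mu_1$. Suppose $\mu_1\ne0$, and write $Q=\sum_k q_kt^k$. The coefficients of $t$ and $t^3$ in (4) give $q_3=-\rho\binom n2q_1$.

For $d=4$, this says $\frac12-\frac{n-2}3=\frac{n-1/2}3$, so $n=2$. For $d=6$, put $N=n-1\ge1$. The condition becomes
$$\tau^5=\frac{(N-1)(N-2)}6+\frac{\tau(N-1)}2+\frac{\rho(N+1)(N+\tau)}2 .$$
The right side is strictly increasing on the positive integers, and at $N=2$ it equals $(\tau+3\tau^4)/2=\tau^5$. So $n=3$.

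Outside these two cases, $\mu_1=\mu_2=0$. Then $g_1$ and $g_2$ are harmonic and vanish on the mirror, so $w_1$ and $w_2$ are odd under $R$. By (4), the function $w_4+w_3\circ R$ vanishes on the mirror. It equals $z_4$ times a planar harmonic about $v_4$. The mirror neither contains $v_4$ nor is orthogonal to it, so this function vanishes identically. For $d=6$, the first identity in (3) gives the same conclusion for $w_6+w_5\circ R$.

By injectivity, $Rf=-f$ for all $f\in K_\ell$. The conjugates of $R$, together with $-I$, generate $W$. Hence $f$ is a semi-invariant. It remains to treat the two excluded cases.

*The case $d=4$, $\ell=5$.* Change signs so that the $v_i$ are the vertices of a regular tetrahedron. The relation $\mu_1+\mu_2=0$ says that $w_1+w_2$ vanishes at $v_1-v_2$, that is, $g_1(v_2)=g_2(v_1)$. By equivariance, the matrix $(g_i(v_j))$ is symmetric. Its diagonal and row sums vanish, because $g_i$ is a planar harmonic of degree two. This matrix determines the $g_i$, so $\dim K_5\le2$.

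In the standard coordinates of the cube, consider
$$f=xyz\,(\lambda_1x^2+\lambda_2y^2+\lambda_3z^2),\qquad\lambda_1+\lambda_2+\lambda_3=0 .$$
These functions are harmonic. By parity, the only possible component of $af$ below degree five is a multiple of $xyz$. Its coefficient is symmetric and linear in $\lambda$, so it vanishes. These functions therefore form all of $K_5$.

If $\Pi_2(f^2)=0$, the Gaussian integrals of $f^2x^2$, $f^2y^2$ and $f^2z^2$ agree. Under the Gaussian measure weighted by $(xyz)^2$, the variables $x^2,y^2,z^2$ are independent, with mean $3$, variance $6$ and third central moment $24$. The three integrals are thus $18\sum_i\lambda_i^2+24\lambda_k^2$, for $k=1,2,3$. So the $\lambda_k$ have equal absolute values and sum zero, and $f=0$.

*The case $d=6$, $\ell=8$.* Suppose that $f\in K_8$ is fixed by the three coordinate half-turns. Then it is even in each variable. Evenness in $z$ gives $\mu_1=\mu_2$, so both vanish. Hence $g_1$ and $g_2$ are odd in $x$. They are also even in $x$, so they vanish. By cyclic symmetry, $f=0$.

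The rotation subgroup of $W$ is the alternating group on five letters. Its irreducible representations of dimensions $1$, $4$ and $5$ have vectors fixed by these half-turns. So $K_8$ is a sum of three-dimensional irreducibles. Each summand contains a vector fixed by a given fivefold rotation and negated by a given half-turn about a perpendicular axis. In $H_8$, such vectors form one line, spanned by a harmonic $f_0$ with weights $\pm5$. Thus $K_8$ is zero, or it is irreducible and contains $f_0$.

In the second case, $\Pi_2(f_0^2)\ne0$ by (1), since $5^2\ne8\cdot9/3$. The space $\operatorname{Sym}^2K_8$ is the sum of the invariant line and a five-dimensional irreducible. The non-zero equivariant map $f\otimes f\mapsto\Pi_2(f^2)$ therefore has the invariant line as its kernel. This line contains no tensor of rank one, so $\Pi_2(f^2)=0$ implies $f=0$. ∎

**Lemma 5.** *Let $A\ne H_0$ be a subalgebra with $A_1=A_2=0$. After a rotation, either $L=3$ and $A=\mathcal E$, or $A=\mathcal P^{\ker\chi}$ for a character $\chi$ of a group $W$ as in* (W). *In the second case, the first non-zero part of $A$ in positive degree is $\mathbb Ra$, and $A$ is generated by $a$ and $e_\chi$.*

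*Proof.* Let $d$ be the least positive degree in $A$. By Lemma 1, all non-zero elements of $A_d$ are polyhedral.

Suppose $\dim A_d>1$. By Lemma 3 we may assume $A_3=\mathcal E\cap H_3$. If $L=3$, then $A=\mathcal E$. If $L\ge4$, then $A$ contains $\Pi_4(z^2(1-z^2)^2)$. This is a non-zero multiple of $P_4(z)$, because the mean of $P_4$ with weight $z^2(1-z^2)^2$ is $-7/33$. Since $\Pi_2(P_4^2)\ne0$, this contradicts $A_2=0$.

So assume $A_d=\mathbb Ra$. By (P3), $b\in A$ whenever its degree is at most $L$. If $d=3$ and $L\ge4$, Lemmas 1 and 3 also give $A_4=\mathbb Rb$.

We show by induction that each $A_\ell$ is spanned by semi-invariants. The subspace $\sum_{j<\ell}\Pi_\ell(aA_j)$ is spanned by them. Suppose that $f\in A_\ell$ is orthogonal to this subspace. For $j<\ell$, the function $\Pi_j(af)$ then lies in $A_j$ and is orthogonal to $A_j$, so it vanishes. Thus $f\in K_\ell$. Also $\Pi_2(f^2)\in A_2=0$. Lemma 4 applies in every degree not already treated, which completes the induction.

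Suppose that a character $\chi$ occurs in $A$, and let $f\in A_\ell$ be a non-zero $\chi$-semi-invariant of least degree. If $\ell>\deg e_\chi$, then by (W) and (H1), $f$ is a sum of terms $\Pi_\ell(ah)$ and $\Pi_\ell(bh)$ with $h$ of lower degree. By minimality, $af$ has no components below degree $\ell$, and neither has $bf$ when $\deg b\le\ell$. So $f$ is orthogonal to itself, a contradiction. Hence $e_\chi\in A$. Multiplying by $a$ and $b$ shows that $A$ contains all $\chi$-semi-invariants of $\mathcal P$.

Finally, at most one non-trivial character occurs. This needs an argument only for $d=4$. There $xyz\notin A$, since $A_3=0$. The generators $e_6$ and $xyz\,e_6$ cannot both occur, since their product has positive inner product with $xyz$. Taking $\chi$ to be the non-trivial character that occurs, or $\chi=1$ if there is none, proves the lemma. ∎

*Proof of Theorem 1.* The case $A=H_0$ is clear. Lemmas 2 and 5 prove the first part, and Lemma 2 proves the second when $A_1\oplus A_2\ne0$.

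In the remaining case, $\iota(A)$ is a subalgebra with the same dimensions as $A$, so Lemma 5 applies to both. If $A=\mathcal E$, a rotation makes $\iota(A)=\mathcal E$. Every isometry of the plane $\mathcal E\cap H_3$ is induced by an orthogonal map fixing the $z$-axis.

Otherwise, $\iota(a)=\pm ga$ for a rotation $g$. For $d=3$ the sign can be absorbed by $-I$. For $d=4,6$ it is positive by (P1). So we may assume $\iota(a)=a$, and then $\iota$ is the identity on $\mathcal P^W$, which $a$ generates.

The generators $e_\chi$ have distinct degrees, so $A$ and $\iota(A)$ involve the same character. If $\chi\ne1$, the isometry $\iota$ sends $e_\chi$ to $\pm e_\chi$, since this vector spans the complement of the invariants in its degree. Composing with an element of $W$ makes the sign positive. Then $\iota$ fixes the generators of $A$. ∎

### A.5 Proof of the Universality Theorem

**Lemma 6.** *Let a compact group act orthogonally on $U$ and $V$. Let $\mathcal R$ be a space of continuous equivariant maps $U\to V$, and let $\mathcal I$ be a set of continuous invariants separating orbits. Suppose that $\Psi$ is continuous and equivariant, and that $\Psi(s)\in\{F(s):F\in\mathcal R\}$ for every $s$. Then $\Psi$ is a limit, uniformly on compact sets, of sums $\sum_kh_kF_k$, where $F_k\in\mathcal R$ and the $h_k$ are polynomials in elements of $\mathcal I$.*

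*Proof.* Fix a closed ball about the origin and $\epsilon>0$. The invariant open sets $\{\|F-\Psi\|<\epsilon\}$, for $F\in\mathcal R$, cover the ball. Choose a finite subcover and a subordinate invariant partition of unity. By the Stone–Weierstrass theorem on the orbit space, its members are uniform limits of polynomials in elements of $\mathcal I$. ∎

Let $\mathcal R_0$ be the space of affine equivariant maps $\mathcal P^c\to\mathcal P$. Let $\mathcal R_{t+1}$ be spanned by the maps $\Pi_\ell(F_1\cdots F_k)$, with $F_i\in\mathcal R_t$ and $\ell\le L$. Here $k=2$ if $\sigma$ is a polynomial, and $k$ is arbitrary otherwise. These spaces increase with $t$, because $1\in\mathcal R_0$. Write $\mathcal R_t(s)$ for their values at $s$.

If $\sigma$ is a non-affine polynomial, combinations of the functions $\sigma(\beta\cdot v+\gamma)$ include all quadratic polynomials in $v$. If $\sigma$ is not a polynomial, they approximate every continuous function of $v$ on compact sets (Leshno et al., 1993). Applying these facts at each point of the sphere shows, by induction, that elements of $\mathcal R_t$ are limits of networks of depth $t$.

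**Lemma 7.** *There is a $t$ such that $A(s)\subseteq\mathcal R_t(s)$ for all $s$. If $\sigma$ is not a polynomial, we may take $t\le\log_2\log_2(L+2)+O(1)$.*

*Proof.* Each round of products increases the dimension until $A(s)$ is reached, so $t=(L+1)^2$ always works. Now let $\sigma$ be non-polynomial, $L\ge16$ and $s$ non-constant. Put $\Gamma=\Gamma_s$.

By Lemma 1, the spaces $\mathcal R_t(s)$ contain non-zero harmonics of positive degrees $\ell_t$, with $\ell_0\le L$ and $\ell_{t+1}/8<\sqrt{\ell_t/8}$. After $\lceil\log_2\log_2L\rceil$ rounds, $\ell_t<16$. After at most $17^2$ further rounds, we have the subalgebra generated by this harmonic at bandwidth $16$. By the proofs of Lemmas 2 and 5, it contains $z^2$, or a pair $a,b$, in suitable coordinates.

We now find a finite list $B$ of available features whose fiber through $p$ is exactly $\Gamma p$, for all $p$ outside a proper algebraic subset of the sphere. We always include the channels of $s$ in $B$. All features are $\Gamma$-invariant.

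- If $a$ and $b$ are available, include them. Their fibers are the $W$-orbits. For $g\in W\setminus\Gamma$, the equation $s(gp)=s(p)$ defines a proper algebraic subset.
- If $z^2$ is available and $s$ depends only on $z$, include $z^2$. The generic fiber is a pair of opposite parallels if $s$ is even, and a single parallel otherwise. In both cases it is a $\Gamma$-orbit.
- If $z^2$ is available and $s$ has a non-zero weight, use one more round. The functions $|Y_m|^2$, for $0\le m\le\ell$, are linearly independent polynomials in $z^2$, since they vanish to different orders at $z=1$. So the operators $f\mapsto\Pi_\ell(q(z^2)f)$ isolate each pair of weights in $H_\ell$. We obtain a non-zero harmonic $h$ with weights $\pm m$, where $m>0$. The generic fibers of $(z^2,h)$ are the orbits of their finite common stabilizer. Include these two features and conclude as in the first case.

Suppose that $f\in\mathcal P^\Gamma$ is orthogonal to all polynomials in $B$. Then the push-forward of $f\,dp$ under $B$ is zero. If $f\ne0$, choose a closed disc $D$ outside the algebraic subset on which $f$ has a strict sign. The compact set $\Gamma D$ equals $B^{-1}(B(D))$, and the integral of $f$ over it is non-zero. This is a contradiction.

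Thus the projections of polynomials in $B$ span $\mathcal P^\Gamma\supseteq A(s)$. They are available after one more round. ∎

*Proof of Theorem 2.* We may treat each output channel separately. Take $t$ from Lemma 7, and let $\mathcal I\subseteq\mathcal R_{t+2}$ consist of the invariants $\langle F,F'\rangle$ with $F,F'\in\mathcal R_{t+1}$.

Suppose that these invariants agree at $s$ and $s'$. Then $F(s)\mapsto F(s')$ is a well-defined, degree-preserving linear map on $\mathcal R_{t+1}(s)$. It fixes $1$ and respects products of elements of $\mathcal R_t(s)$. It therefore restricts to an embedding of $A(s)$ that sends $s$ to $s'$. By Theorem 1, the two signals lie in one orbit. So $\mathcal I$ separates orbits.

By Lemma 6, every continuous equivariant $\Psi$ with $\Psi(s)\in A(s)$ for all $s$ is approximable. The approximants lie in $\bigcup_k\mathcal R_k$, and in $\mathcal R_{t+3}$ if $\sigma$ is not a polynomial. This proves the first part, since $H_0\subseteq A(s)$, and it gives the depth bound.

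If $A(s)$ is a fixed space, it equals $\mathcal P^{\Gamma_s}$, and the condition on $\Psi(s)$ is automatic. By Theorem 1, the only other possibility is that $L=3$ and $A(s)$ is a copy of $\mathcal E$. There the condition follows from $\Psi(\mathcal E^c)\subseteq\mathcal E$. Conversely, Example 1 shows that every network of bandwidth three has this property, and hence so does every limit of such networks.

A single channel in $\mathcal E$ generates a subalgebra of dimension at most two, so no exception occurs for $c=1$. For $c\ge2$, consider the $\mathrm O(3)$-equivariant map
$$\Psi(s)=\Pi_2\big((\Pi_1\{s_1,s_2\})^2\big).$$
The form $\langle\{f,h\},k\rangle$ is alternating, and $\{z,\cdot\}$ is the angular derivative up to sign. Hence, at $(s_1,s_2)=(\operatorname{Re}w,\operatorname{Im}w)$, the function $\Pi_1\{s_1,s_2\}$ has a non-zero component along $z$. Taking the other channels to be zero, we get $0\neq\Psi(s)\in H_2$, which lies outside $\mathcal E$. So $\Psi$ is not approximable. ∎

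### A.6 Subalgebras with Vanishing Bracket

**Lemma 8.** *If $[A,A]=0$, then $A$ is the fixed space of a subgroup of $\mathrm{SO}(3)$, and some reflection fixes $A$ point-wise.*

*Proof.* We go through the classification. The statement is clear if the elements of $A$ depend only on $z$. This covers $L\le1$, since independent linear forms have a non-zero bracket.

In the other cases of Lemma 2, the function $\{z^2,z^{\varepsilon_0}\operatorname{Re}\zeta^n\}$ is a non-zero multiple of $z\cdot z^{\varepsilon_0}\operatorname{Im}\zeta^n$. Its truncation vanishes only if $(n,\varepsilon_0)=(L,0)$. In that case $[z,\operatorname{Re}\zeta^L]\ne0$ and $[\operatorname{Re}\zeta^L,\operatorname{Im}\zeta^L]\neq0$, so $z\notin A$ and $E=\mathbb R$. Thus $A$ is spanned by $\operatorname{Re}\zeta^L$ and the even polynomials in $z$. It is the fixed space of a dihedral group of rotations, and it is fixed by $y\mapsto-y$.

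The bracket does not vanish on $\mathcal E$. In the other cases of Lemma 5, $\{a,b\}$ is a non-zero multiple of $e_{\det}$, so $L<3d-3$. Then $\mathcal P^W=\mathcal P^{W\cap\mathrm{SO}(3)}$, which proves the statement for $A=\mathcal P^W$.

The only remaining possibility is $d=4$ and $e_6\in A$. Here $xyz$ and $a$ are basic invariants of the tetrahedral group, so $\{xyz,a\}$ is a non-zero multiple of $e_6$. Hence $\langle\{a,e_6\},xyz\rangle\ne0$, contrary to the hypothesis. ∎
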